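# Coherent predictive intervals in survival analysis: one curve for every landmark

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal methods give a predictive interval for the remaining survival time of a patient who is alive at a landmark time, without requiring a correct regression model. They recalibrate separately at each landmark, so the intervals given to one patient need not come from any single survival curve. We ask whether one curve can be valid at all landmarks and all levels. A proportional hazards curve has this property only if it is the true survival function given its own risk score. Nevertheless, we show that any working model can be corrected to have the property, with an asymptotically negligible loss in expected log-likelihood. The corrected hazard is built forward in time from right-censored data by a sequential re-sampling scheme. Its coverage error obeys a finite-sample, doubly robust bound that holds at all landmarks simultaneously. When the censoring model is correct, the bound matches, up to a logarithm, the best possible error at a single landmark. For time-dependent covariates we construct randomised predictions that come from a joint model, are valid at every landmark, and are asymptotically as accurate as any given collection of landmark models.

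## 1 Introduction

Conformal prediction (Vovk, Gammerman and Shafer, 2005) turns a possibly incorrect regression model into predictive intervals with correct average coverage. Qin, Piao, Ning and Shen (2025) developed two-sided intervals of this kind for general right-censored data. They also treated the question that arises at every follow-up visit: how much longer will a patient live, given that she is alive now? Their answer is to repeat the calibration among the survivors to the time of the visit, which is called the landmark.

Separate calibrations need not agree with one another. In the breast cancer analysis of Qin et al., the log-normal working model gives one patient a 90% interval with upper limit 69.2 months at diagnosis. After she has survived two years, the upper limit is $24+45.6=69.6$ months. If both were 95th percentiles derived from one curve, her chance of surviving those extra 0.4 months would equal her chance of surviving the first two years.

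We call predictions *coherent* if they are obtained from one distribution by conditioning. The predictions of a fitted model are coherent, but their coverage relies on the model. Landmark-wise calibration removes this reliance and gives up coherence. The Kaplan–Meier curve has both properties but ignores the covariates. The question is whether coherence, model-free coverage and the accuracy of the working model can be had together.

We show that they can. Suppose the censoring distribution is known and complete follow-up has probability at least $\gamma$. From any working model and $n$ censored observations, we construct one curve for each covariate value. Among survivors to time $c$, its intervals have coverage error of order
$$\frac{\log n}{\{n\gamma P(T>c)\}^{1/2}},$$
simultaneously for every $c$ and every level. Apart from the logarithm, no method does better even at one landmark. The curve essentially retains the expected log-likelihood of the working model. When the censoring distribution is estimated, the additional error is a product of the errors of the two working models.

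Section 2 defines the problem and reviews earlier work. Section 3 gives the method and the main results, and Section 4 treats time-dependent covariates. Conditions and proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Predictive intervals for remaining survival time

Let $T$, $C$ and $X$ be the failure time, censoring time and covariates, and fix a horizon $\tau$. We observe $n\ge3$ independent copies of $(Y,\delta,X)$, where $Y=\min(T,C,\tau)$ and $\delta=I(T\le C\wedge\tau)$. Write $\lambda(t|x)$ and $S(t|x)$ for the conditional hazard and survival function of $T$. Put $G(t|x)=P(C\ge t\mid X=x)$ and $s(c)=P(T>c)$.

Let $\widehat S(t|x)$ be a continuous, positive predicted survival curve. For a new patient alive at time $c<\tau$, define
$$U_c=\frac{\widehat S(T\wedge\tau\mid X)}{\widehat S(c\mid X)}\,V^{I(T>\tau)},$$
where $V$ is an independent uniform variable on $(0,1)$. This is the remaining-lifetime pivot of Qin et al., completed beyond the horizon. The coverage error at landmark $c$ is
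$$\operatorname{err}(c)=\sup_{0\le u\le1}\big|P(U_c\le u\mid T>c)-u\big|.\tag{1}$$
The probability is over the new patient, with the fitted curve held fixed.

For a strictly decreasing curve, let $q_c(u|x)$ be the time at which $\widehat S(\cdot|x)/\widehat S(c|x)$ reaches $u$, or $\tau$ if it does not. Then for every $\alpha$,
$$P\{q_c(1-\alpha/2\mid X)\le T\wedge\tau\le q_c(\alpha/2\mid X)\mid T>c\}\ge1-\alpha-2\operatorname{err}(c).$$
An upper limit of $\tau$ is read as "$\tau$ or later". These intervals are coherent by construction, and $V$ plays no part in computing them.

We measure the accuracy of a hazard $\lambda'$ after time $c$ by
$$D_c(\lambda')=E\int_c^\tau d\{\lambda(t|X),\lambda'(t|X)\}\,S(t|X)G(t|X)\,dt,\qquad d(a,a')=a\log\frac a{a'}-a+a'.$$
This is the expected log-likelihood lost by using $\lambda'$ instead of $\lambda$ for the part of a new censored observation that lies after $c$.

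### 2.2 Conformal inference for survival data

Candès, Lei and Ren (2023) obtained lower predictive bounds under type I censoring. Doubly robust methods for general right censoring are due to Farina, Tchetgen Tchetgen and Kuchibhotla (2025) and Sesia and Svetnik (2025). Two-sided intervals were studied by Holmes and Marandon (2024) and Qin et al. (2025). Qi, Yu and Greiner (2024) recalibrate a whole survival curve, but only for prediction at time zero.

Recent work calibrates among survivors and allows time-dependent covariates. Carvisiglia, Ranciati and Signorelli (2026) prove asymptotic coverage. Wang, Levis, Yang and Han (2026) give finite-sample and doubly robust bounds. Both papers treat one landmark at a time.

The requirement that predictions at different times come from one joint law is the consistency condition of Jewell and Nielsen (1993). Joint models satisfy it, whereas landmark models (van Houwelingen, 2007) generally do not; see Putter and van Houwelingen (2022). In forecast evaluation, $1-U_c$ is known as the excess probability integral transform. Allen, Koh, Segers and Ziegel (2025) show that its uniformity at large $c$ does not follow from uniformity of the ordinary transform. They give diagnostics but no recalibration method. To our knowledge, no earlier method controls (1) at all landmarks with one curve while preserving the accuracy of an arbitrary working model.

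### 2.3 Calibration by sequential forecasting

We borrow an idea from Levin (1976) and from defensive forecasting (Vovk, Takemura and Shafer, 2005; Chernov et al., 2010). Each requirement on a forecast is given a weight that grows when the requirement is violated, and forecasts are chosen so that the total weight cannot grow. Calibration without loss of accuracy has been studied in online prediction by Lee et al. (2022) and Foster and Hart (2023).

The usual conversion of an online method into a fixed predictor selects one of its iterates at random for each new individual. Noarov and Roth (2026) remove this randomisation for multicalibration and outcome indistinguishability by rounding over cells of the covariate space. Our conversion is different. We run the online method along the survival time axis, so that its successive iterates become successive pieces of one hazard function. The use of sampled person-moments as controls resembles the case–base sampling of Hanley and Miettinen (2009).

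## 3 Sequential re-sampling predictive intervals

The inputs are a working hazard $\lambda_0(t|x)$, with cumulative hazard $\Lambda_0$, and a working censoring survival function $G_0(t|x)$. They may be fitted by any method on separate data and are treated as fixed.

Conditions (C.1)–(C.4) in the Appendix involve three known constants. The constant $\gamma$ is a lower bound for $G$ and $G_0$. The constant $L\ge2\log n$ bounds $\Lambda_0(\tau|x)$, and we put $K=2L$. The constant $M$ bounds the hazards; it may be arbitrarily large and appears in none of our error bounds. We also fix a set $\mathcal C_0\subset[0,\tau)$ of at most $n$ landmarks, including $0$, at which accuracy is to be preserved.

We will define a hazard $\widehat\lambda$, with cumulative hazard $\widehat\Lambda$ and $\widehat S=\exp(-\widehat\Lambda)$. For $p\in\{0,1/n,\dots,1-1/n\}$ and $0<v\le1$, let
$$f_p(v)=\min\{1,n(v-p)_+\},\qquad \psi_p(v)=\frac1v\int_0^vf_p,\qquad g_p=f_p-\psi_p .$$
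Since $f_p$ is non-decreasing, $0\le g_p\le1$. Put $v_c(t)=\widehat S(t|X)/\widehat S(c|X)$. The derivative of $\psi_p\{v_c(t)\}$ is $-g_p\{v_c(t)\}\widehat\lambda(t|X)$. Hence on $\{T>c\}$,
$$E\{f_p(U_c)\mid X,T\}-\int_0^1f_p=I(T\le\tau)\,g_p\{v_c(T)\}-\int_c^{T\wedge\tau}g_p\{v_c(t)\}\,\widehat\lambda(t|X)\,dt.\tag{2}$$

The right side of (2) compares observed with predicted failures. Its integrand $g_p\{v_c(t)\}$ involves the curve only up to time $t$, so the coverage errors at all landmarks can be controlled while the curve is being drawn. To avoid overfitting, we let each patient influence the curve at most once.

**Step 1 (allocation).** Draw independent Poisson variables $N_0,N_1,N_2$ with mean $\nu=n/6$. If their sum exceeds $n$, return $\lambda_0$. Otherwise form disjoint groups of $N_0$ grid patients, $N_1$ cases and $N_2$ controls, without looking at the data. Let $0=c_0<c_1<\cdots$ list $\mathcal C_0$ together with the observed failure times of the grid patients, and let $\tau$ close the last gap. Give each control an independent threshold $\xi_i$, uniform on $(0,K)$.

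**Step 2 (tests).** Let $\zeta(x)$ be the time at which $\widehat\Lambda(\cdot|x)$ reaches $L$, with $\zeta(x)=\infty$ if this does not happen by $\tau$. For all $k$ and $p$, consider the following functions of $(t,x)$, each set to zero for $t\ge\zeta(x)$:
$$\begin{aligned}
&\text{(a)}\quad h=\pm I(t>c_k)\,\frac{\gamma}{G_0(t|x)}\,g_p\Big\{\frac{\widehat S(t|x)}{\widehat S(c_k|x)}\Big\},
&&\text{(b)}\quad h=I(t>c_k)\Big\{\frac{\lambda_0(t|x)}{\widehat\lambda(t|x)}-1\Big\},\\
&\text{(c)}\quad h=-\exp\big[\{\widehat\Lambda(t|x)-L\}/2\big],
&&\text{(d)}\quad h=-I(c_k<t\le c_{k+1}).
\end{aligned}$$
Type (a) monitors coverage and type (b) monitors accuracy. Type (c) makes the cut-off $\zeta$ rare, and type (d) controls the curve between grid points. A *test* is a pair $(h,\eta)$ with $\eta=2^{-i}/(16K)$ and $0\le i\le\lceil\log_2n\rceil$. Index the tests by $j=1,\dots,J$, and give each the initial weight $W_j(0)=1$.

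**Step 3 (hazard).** For $0<t<\zeta(x)$, set
$$\widehat\lambda(t|x)=\frac{\lambda_0(t|x)}{\max\{1-\Gamma(t,x),\ \lambda_0(t|x)/M\}},\qquad
\Gamma(t,x)=\frac{\sum_{j\text{ of type (a), (c), (d)}}\eta_jW_j(t-)h_j(t,x)}{\sum_{j\text{ of type (b) with }c_k<t}\eta_jW_j(t-)}.\tag{3}$$
For $t\ge\zeta(x)$, set $\widehat\lambda=\lambda_0$. Between changes of the weights, (3) is a scalar differential equation for $\widehat\Lambda(\cdot|x)$.

**Step 4 (updates).** Move forward from $0$ to $\tau$, changing the weights at two kinds of *event*.

- When case $i$ is observed to fail at time $t$, multiply each $W_j$ by $1+\eta_jh_j(t,X_i)$.
- When $\widehat\Lambda(t|X_i)+\Lambda_0(t|X_i)$ reaches $\xi_i$ for control $i$, at a time $t\le Y_i\wedge\zeta(X_i)$, multiply each $W_j$ by
$$1-\eta_jK\,h_j(t,X_i)\,\frac{\widehat\lambda(t|X_i)}{\widehat\lambda(t|X_i)+\lambda_0(t|X_i)}.$$

**Step 5 (prediction).** For a new patient with covariate $x$, solve (3) with the stored weights. Read every interval, at every landmark, from $\widehat S(\cdot|x)$.

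Randomisation is used only in fitting. The resulting curve depends on $x$ only through $\lambda_0(\cdot|x)$ and $G_0(\cdot|x)$, so patients with the same working predictions receive the same curve.

To describe the error of the censoring model, put
$$\rho^2=E\sup_{t\le\tau}\Big\{\frac{G(t|X)}{G_0(t|X)}-1\Big\}^2,\qquad b=\max\Big\{1,\sup_{t,x}\frac{G(t|x)}{G_0(t|x)}\Big\}\le\frac1\gamma .$$
Throughout, $\kappa$ denotes a numerical constant whose value may change from line to line.

**Theorem 1.** *Suppose that (C.1)–(C.4) hold.*

*(i) For every $\beta\in(0,1)$, with probability at least $1-\beta-e^{-n/6}$, simultaneously for all $c\in[0,\tau)$,*
$$\operatorname{err}(c)\le\kappa\Big\{\frac{bL\log(n/\beta)}{n\gamma\,s(c)}\Big\}^{1/2}+\frac{2\rho}{s(c)}\min\Big[1,\Big\{\frac{D_0(\widehat\lambda)}\gamma\Big\}^{1/2}\Big].$$

*(ii) For every $c\in\mathcal C_0$ and $\theta\in[1/n,1]$,*
$$E\,D_c(\widehat\lambda)\le(1+4\theta)D_c(\lambda_0)+\frac{\kappa L\log n}{\theta n}.$$

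Neither the dimension of $X$ nor the complexity of the working model appears. With $L=2\log n$, the theorem has the following consequences.

If $G_0=G$, then $b=1$ and $\rho=0$. The coverage error is then at most $\kappa\log(n/\beta)\{n\gamma s(c)\}^{-1/2}$, however wrong $\lambda_0$ is. If censoring does not depend on $X$, one may take $G_0$ to be a Kaplan–Meier estimate, truncated below at $\gamma$, from a separate sample of comparable size. This gives $\rho=O_p(n^{-1/2})$ and leaves the rate in $n$ unchanged.

If instead $\lambda_0=\lambda$, part (ii) gives $E\,D_0(\widehat\lambda)\le\kappa(\log n)^2/n$. The coverage error is then $O_p(n^{-1/2}\log n)$, however wrong $G_0$ is. In general, the censoring model contributes a term of order $\rho\{D_0(\lambda_0)^{1/2}+n^{-1/2}\log n\}$.

Finally, taking $\theta=n^{-1/2}\log n$ shows that the correction costs a misspecified working model at most $O(n^{-1/2}\log n)$ in expected log-likelihood. This holds at every landmark in $\mathcal C_0$.

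The next result shows that giving up coherence could improve the coverage bound by at most a logarithm.

**Theorem 2.** *Let $\gamma,s\in(0,1]$ satisfy $n\gamma s\ge1$, and let $\tau=2$. There are two failure time distributions with $s(1)=s$, and a known censoring distribution with $G(\tau)=\gamma$, such that the following holds. Any procedure returning a continuous positive survival curve satisfies, under one of the two distributions,*
$$P\Big\{\operatorname{err}(1)\ge\frac1{64(n\gamma s)^{1/2}}\Big\}\ge\frac38 .$$

One might hope to obtain Theorem 1 more simply, by refitting the baseline hazard or transforming the risk score of a Cox model. The following characterisation shows why this fails.

**Theorem 3.** *Let $\widehat S(t|x)=\exp\{-r(x)H(t)\}$, where $\inf_xr(x)>0$ and $H$ is continuous and strictly increasing with $H(0)=0$. Suppose that $T>0$ and $s(\tau)>0$. Then $\operatorname{err}(c)=0$ for all $c\in[0,\tau)$ if and only if*
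$$P\{T>t\mid r(X)\}=\exp\{-r(X)H(t)\},\qquad 0\le t\le\tau .$$

Thus, for a proportional hazards curve, average coverage at all landmarks already forces coverage conditional on the risk score. The procedure above avoids this obstruction by leaving the model.

## 4 Extension to time-dependent covariates

Suppose that patients are seen at visits $0,1,\dots,m$. Let $T\in\{1,\dots,m+1\}$, where $T=m+1$ means survival through the last visit. At each visit $1\le t<T$, a marker $Z_t$ with finitely many possible values is recorded. The trajectory $\omega=(T,Z_1,\dots,Z_{T-1})$ lies in a finite set $\Omega$, while $X$ remains arbitrary. A survivor at visit $c$ has history $\mathcal H_c=(X,Z_1,\dots,Z_c)$.

Let $\delta$ now indicate that the trajectory is fully observed. Assume that $G(X,\omega)=P(\delta=1\mid X,\omega)$ is known and at least $\gamma$.

A *joint model* is a strictly positive distribution $Q(\cdot|x)$ on $\Omega$. Its predictions $Q_c(t)=Q(T\le t\mid\mathcal H_c,T>c)$ satisfy the Jewell–Nielsen condition. For this section, define the pivot by
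$$U_c=Q_c(T-1)+V\{Q_c(T)-Q_c(T-1)\},$$
and define $\operatorname{err}(c)$ by (1).

We are given a working joint model $Q^0$. We are also given arbitrary landmark predictions $F_c(t)\in[0,1]$ of the events $\{T\le t\}$, each a function of $\mathcal H_c$. They need not be compatible with one another.

**Theorem 4.** *From $n$ independent patients one can construct joint models $Q^{(1)},\dots,Q^{(n)}$ with the following properties. Assign a new patient one of them, $Q$, uniformly at random, and use it at all her visits. With probability at least $1-\beta$, for all $0\le c<t\le m$ with $s(c)>0$,*
$$\operatorname{err}(c)\le\kappa\Big\{\frac{\log(nm/\beta)}{n\gamma s(c)}\Big\}^{1/2},$$
$$E\big[\{I(T\le t)-Q_c(t)\}^2\mid T>c\big]\le E\big[\{I(T\le t)-F_c(t)\}^2\mid T>c\big]+\frac{\kappa\log(nm/\beta)}{n\gamma s(c)}.$$
*Here $\operatorname{err}(c)$ and the expectations average over the new patient and her assignment. Averaging also over the data,*
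$$E\log\{Q^0(\omega|X)/Q(\omega|X)\}\le\kappa\log(nm)/(n\gamma).$$

So one joint model per patient matches the Brier score of the landmark models at every landmark and horizon, without a correct model for the markers. The bounds do not depend on the number of marker values. The last inequality prevents coherence from being obtained artificially, by assigning unrealistic probabilities to the marker paths.

## 5 Concluding remarks

A patient can be given a single survival curve whose intervals remain valid as she survives, at essentially no cost in coverage error or likelihood. Two features of survival data make this possible. By (2), coverage errors are residuals with predictable integrands. In addition, failures and re-sampled controls supply fresh observations along the time axis.

Our guarantees hold conditionally on the data and carry an error term; they are not exact marginal coverage statements. They concern the period up to $\tau$ and involve no extrapolation beyond follow-up. We have not optimised the constants or studied the method numerically, and we do not know whether the logarithm in Theorem 1 is necessary. Theorem 4 is weaker in form than Theorem 1: it assumes known censoring probabilities, randomises between patients, and relies on a fixed point that may be expensive to compute.

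## Appendix

### A.1 Regularity conditions

(C.1) $T$ and $C$ are conditionally independent given $X$.

(C.2) For a known $\gamma>0$, $G(\tau|x)\ge\gamma$ and $\gamma\le G_0(t|x)\le1$.

(C.3) Given $X=x$, $T$ has a hazard on $[0,\tau]$. For a known $M<\infty$, $\lambda\le M$ and $1/M\le\lambda_0\le M$.

(C.4) $\Lambda_0(\tau|x)\le L$ for all $x$, where $L\ge2\log n$.

Condition (C.4) concerns only the working model. It can be met with $L=2\log n$ by flattening the working curve once its predicted survival has fallen to about $n^{-2}$.

### A.2 Two lemmas

Write $a\lesssim a'$ for $a\le\kappa a'$, and put $\ell=\log(n/\beta)$. For a function $F(t,x)$, which may depend on the data, define
$$\langle F\rangle=\int\!\!\int_0^\tau F(t,x)S(t|x)G(t|x)\,dt\,P_X(dx).$$

Chernoff's bound gives $P(N_0+N_1+N_2>n)\le e^{-n/6}$. We therefore analyse the procedure run on an unlimited supply of patients, and account for this event at the end. We condition on the grid group, with $N_0\le n$. Then $\log J\lesssim\log n$.

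The procedure is well defined. Between consecutive events and grid points, the right side of (3) is bounded, measurable in $t$ and Lipschitz in $\widehat\Lambda(t|x)$. This follows because $y\mapsto g_p(e^{-y})$ is Lipschitz on $[0,\infty)$ and the denominator in (3) is at least $M^{-2}$. Carathéodory's theorem gives a unique solution, which is measurable in $x$ and satisfies $0<\widehat\lambda\le M$.

Write the factor applied to $W_j$ at an event as $1+z_j$. Tests of types (a), (c) and (d) have $|h|\le1$. For type (b), $h>-1$ and $|h|\widehat\lambda/(\widehat\lambda+\lambda_0)\le1$. Hence $z_j\ge-1/16$ always, and $|z_j|\le1/16$ at control events. Up to the $k$th event, all weights lie in a non-random compact subset of $(0,\infty)$. This provides the localisation used below.

**Lemma 1.** *With respect to their own history, the events form a marked point process with intensity measure $\mu$ given by*
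$$\nu\lambda SG\,dt\,P_X(dx)\ \text{ for cases},\qquad \frac\nu K(\widehat\lambda+\lambda_0)I\{t<\zeta(x)\}SG\,dt\,P_X(dx)\ \text{ for controls}.$$

*Proof.* The records $(X,T,C)$ of the cases and $(X,T,C,\xi)$ of the controls form a Poisson process $\Pi$. Put $A=\widehat\Lambda+\Lambda_0$. Let $R_t$ be the set of case records with $T\le t\wedge C$, together with the control records with $\xi\le A\{t\wedge Y\wedge\zeta(X)\mid X\}$.

The sets $R_t$ increase with $t$, and $R_t$ is determined by the events before $t$. The events up to time $t$ are exactly the points of $\Pi$ in $R_t$. Since $A\le K$ up to time $\zeta\wedge\tau$, integration over $(T,C,\xi)$ shows that the mean measure of $R_t$, marked by $x$ and by group, is $\mu$ integrated over $(0,t]$.

Suppose that, given the first $k$ events, the last of them at time $t_k$, the restriction of $\Pi$ to the complement of $R_{t_k}$ is Poisson with its original mean measure. This is true for $k=0$. Until the next event the weights are constant, so the sets $R_t$ form a non-random increasing family with continuous mean measure. A Poisson process is independent on disjoint sets. The next event is therefore the first point of a Poisson process with intensity $\mu$, and given this point, $\Pi$ is again Poisson outside $R_{t_{k+1}}$. Induction completes the proof. ∎

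**Lemma 2.** *Every test has $EW_j(\tau)\le J$. With probability at least $1-2\beta/3$, every test $(h,\eta)$ satisfies*
$$\langle h(\lambda-\widehat\lambda)\rangle\le\frac{\kappa\ell}{n\eta}+2\eta\,\langle h^2(\lambda+K\widehat\lambda)\rangle.\tag{4}$$

*Proof.* By Lemma 1, the compensator of $\sum_jW_j$ has density
$$\nu SG\,(\lambda-\widehat\lambda)\sum_j\eta_jW_j(t-)h_j$$
with respect to $dt\,P_X(dx)$. For $t\ge\zeta(x)$ the sum is zero. For $t<\zeta(x)$ it is a positive multiple of $\lambda_0/\widehat\lambda-1+\Gamma$. By (3), either this quantity is zero, or it is positive and $\widehat\lambda=M\ge\lambda$. The density is therefore non-positive, and $\sum_jW_j$ is a non-negative supermartingale starting at $J$. This proves the first claim. It also shows that $\max_jW_j(\tau)\le3J/\beta$ with probability at least $1-\beta/3$.

For each $j$, the process $W_j(t)^{-1}\exp\{\int_0^tz_j(1+z_j)^{-1}d\mu\}$ is the stochastic exponential of a compensated sum of jumps. It is thus a non-negative local martingale. With probability at least $1-\beta/3$, all $J$ of these processes are at most $3J/\beta$ at time $\tau$.

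On the intersection of the two events, $\int z_j(1+z_j)^{-1}d\mu\le2\log(3J/\beta)$. Now use $z/(1+z)\ge z-2z^2$ for $z\ge-1/2$, together with
$$\int z_j\,d\mu=\nu\eta\langle h(\lambda-\widehat\lambda)\rangle,\qquad\int z_j^2\,d\mu\le\nu\eta^2\langle h^2(\lambda+K\widehat\lambda)\rangle.$$
This gives (4). ∎

### A.3 Proof of Theorem 1

**Part (i).** We work on the event in Lemma 2. Probabilities involving $(X,T,C)$ refer to a new patient.

*Gaps in the grid.* Let $w=\max_k\langle I(c_k<t\le c_{k+1})\lambda\rangle$. On the time scale $P(\delta=1,Y\le t)$, the observed failures of the grid group form a Poisson process of rate $\nu$ on an interval of length at most one. Any gap longer than $y$ contains one of at most $2/y$ fixed cells of length $y/2$. Hence $P(w>y)\le(2/y)e^{-\nu y/2}$. Taking $y=2\log(3n/\beta)/\nu$ shows that $w\lesssim\ell/n$ outside a further event of probability $\beta/3$.

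Put $I_k=I\{c_k<t\le c_{k+1},\,t<\zeta(x)\}$. Apply (4) to type (d) with $\eta=1/(16K)$. This gives $\frac78\langle I_k\widehat\lambda\rangle\le\frac98w+\kappa L\ell/n$. Using (C.2), we obtain
$$P(c_k<T\le c_{k+1})\lesssim\frac\ell{n\gamma},\qquad\langle I_k\widehat\lambda\rangle\lesssim\frac{L\ell}n.\tag{5}$$

*The cut-off.* Let $h$ be of type (c), and put $a=E\exp[\{\widehat\Lambda(Y\wedge\zeta\mid X)-L\}/2]$. Then
$$\langle|h|\widehat\lambda\rangle=2a-2e^{-L/2},\qquad\langle|h|\lambda\rangle=E\{\delta|h(Y,X)|\}\le a.$$
Since $h^2\le|h|$ and $e^{-L/2}\le1/n$, inequality (4) with $\eta=1/(16K)$ gives $a-2/n\le\kappa L\ell/n+3a/8$. Moreover, $a\ge P(\zeta\le Y)\ge\gamma P(\zeta\le T\wedge\tau)$ by (C.1) and (C.2). Therefore
$$P(\zeta\le T\wedge\tau)\lesssim\frac{L\ell}{n\gamma}.\tag{6}$$

*Landmarks on the grid.* Define $\varepsilon(c)=[bL\ell/\{n\gamma s(c)\}]^{1/2}$. We may assume $\varepsilon(c)\le1$, since otherwise there is nothing to prove. Let $c=c_k$, fix $p$, and write $\tilde g=g_p\{v_c(t)\}I(c<t<\zeta)$. The derivative formula preceding (2) gives $\int\tilde g\widehat\lambda\,dt\le1$. Thus, for each $x$,
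$$\int_0^\tau\tilde gS\lambda\,dt\le S(c|x),\qquad\int_0^\tau\tilde gS\widehat\lambda\,dt\le S(c|x).\tag{7}$$
Put
$$B=E\int_0^\tau\tilde gS(\lambda-\widehat\lambda)\,dt,\qquad B'=E\int_0^\tau\tilde g\,\frac G{G_0}\,S(\lambda-\widehat\lambda)\,dt.$$

Replacing $g_p\{v_c(t)\}$ by $\tilde g$ changes the right side of (2) only if $\zeta\le T\wedge\tau$, and then by at most $2$. Taking expectations and using (6),
$$\Big|E\{f_p(U_c)\mid T>c\}-\int_0^1f_p\Big|\le\frac{|B|}{s(c)}+\kappa\varepsilon(c)^2.\tag{8}$$

For the tests $h=\pm\gamma\tilde g/G_0$, the left side of (4) equals $\pm\gamma B'$. By (7), $\langle h^2(\lambda+K\widehat\lambda)\rangle\le2Kb\gamma s(c)$. Hence every available $\eta$ satisfies
$$\frac{|B'|}{s(c)}\le\frac{\kappa\ell}{n\eta\gamma s(c)}+4\eta Kb.$$
Because $1\le b\le1/\gamma$, we have $n^{-1/2}\le\varepsilon(c)/b\le1$. Some available $\eta$ is therefore within a factor of two of $\varepsilon(c)/(16Kb)$. This choice gives $|B'|/s(c)\lesssim\varepsilon(c)$.

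By (7) and the definition of $\rho$, $|B-B'|\le2\rho$. We also have
$$d(a,a')\ge(\sqrt a-\sqrt{a'})^2,\qquad(a-a')^2\le2(a+a')(\sqrt a-\sqrt{a'})^2.\tag{9}$$
The Cauchy–Schwarz inequality, (7) and (9) give the alternative bound
$$|B-B'|\le\Big\{2E\int\tilde g^2\Big(\frac G{G_0}-1\Big)^2S(\lambda+\widehat\lambda)\,dt\Big\}^{1/2}\Big\{E\int S\,d(\lambda,\widehat\lambda)\,dt\Big\}^{1/2}\le2\rho\Big\{\frac{D_0(\widehat\lambda)}\gamma\Big\}^{1/2}.$$

Finally, $I(v\ge p+1/n)\le f_p(v)\le I(v>p)$ and $\int_0^1f_p=1-p-1/(2n)$. So $\operatorname{err}(c)$ is at most $2/n$ plus the maximum over $p$ of the left side of (8). This proves the bound at the grid points.

*Other landmarks.* Let $c_k<c<c_{k+1}$ and $\varepsilon=\varepsilon(c)\le1$. The bound already proved at $c_k$ is no larger than the bound claimed at $c$. By (5), conditioning on $T>c$ instead of $T>c_k$ changes any probability by at most $\kappa\varepsilon^2$.

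Put $\Delta=\widehat\Lambda(c|X)-\widehat\Lambda(c_k|X)$. On $\{T>c\}$ we have $U_{c_k}=e^{-\Delta}U_c$, so $0\le U_c-U_{c_k}\le\Delta$. By (5),
$$E\{\Delta\,I(T>c,\ \zeta>c)\}\le\langle I_k\widehat\lambda\rangle/\gamma\lesssim\varepsilon^2s(c).$$
Markov's inequality and (6) now give $P(\Delta>\varepsilon\mid T>c)\lesssim\varepsilon$. Consequently $\operatorname{err}(c)\le\operatorname{err}(c_k)+\kappa\varepsilon$. The exceptional events have total probability at most $\beta+e^{-n/6}$, which proves part (i).

**Part (ii).** Consider the test of type (b) with landmark $c\in\mathcal C_0$ and rate $\eta$. Lemma 2 and Jensen's inequality give
$$E\int\log(1+z_j)\,d\mu=E\log W_j(\tau)\le\log J.$$
The equality holds because the integrand is predictable and bounded below, and the expected number of events is finite.

For $c<t<\zeta(x)$, concavity gives $\log(1+z_j)\ge\eta\log(\lambda_0/\widehat\lambda)$ at a case event. At a control event, $z_j=-\eta K(\lambda_0-\widehat\lambda)/(\lambda_0+\widehat\lambda)$ and $\log(1+z_j)\ge z_j-z_j^2$. Since $\widehat\lambda=\lambda_0$ after $\zeta$, it follows that
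$$\int\log(1+z_j)\,d\mu\ge\nu\eta\Big\langle I(t>c)\Big\{\lambda\log\frac{\lambda_0}{\widehat\lambda}-\lambda_0+\widehat\lambda-\eta K\frac{(\lambda_0-\widehat\lambda)^2}{\lambda_0+\widehat\lambda}\Big\}\Big\rangle.$$
The first three terms in braces sum to $d(\lambda,\widehat\lambda)-d(\lambda,\lambda_0)$. By (9),
$$\frac{(\lambda_0-\widehat\lambda)^2}{\lambda_0+\widehat\lambda}\le2\big(\lambda_0^{1/2}-\widehat\lambda^{1/2}\big)^2\le4\{d(\lambda,\widehat\lambda)+d(\lambda,\lambda_0)\}.$$
With $\theta'=4\eta K\le1/4$, we conclude that
$$(1-\theta')E\,D_c(\widehat\lambda)\le(1+\theta')D_c(\lambda_0)+\frac{\log J}{\nu\eta}.$$
Choose $\eta$ so that $\theta/8\le\theta'\le\theta/4$. Then $(1+\theta')/(1-\theta')\le1+\theta$. The event on which Step 1 returns $\lambda_0$ adds at most $e^{-n/6}D_c(\lambda_0)\le3\theta D_c(\lambda_0)$. This proves part (ii). ∎

### A.4 Proof of Theorem 2

Take no covariates. Let $C=2$ with probability $\gamma$ and $C=1$ otherwise. Under $P_\pm$, let the hazard be $\log(1/s)$ on $[0,1]$ and $1\pm\Delta$ afterwards, where $\Delta=(n\gamma s)^{-1/2}/8$. The Kullback–Leibler divergence between the laws of the two samples is at most $n\gamma s(2\Delta)^2/(1-\Delta)\le5/64$. By Pinsker's inequality, their total variation distance is at most $1/4$.

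Fix a curve, and put $\pi_\pm=P_\pm(U_1\le3/4\mid T>1)$. Suppose that $|\pi_+-3/4|<\Delta/8$. The ratio $\widehat S(t)/\widehat S(1)$ must then reach $3/4$ by time $2$, since otherwise $\pi_+\le e^{-1}$. Let it first do so at time $1+y$, so that $\pi_\pm=e^{-(1\pm\Delta)y}$. From $0.7\le\pi_+\le0.8$ we get $y\ge0.19$. Hence $\pi_--\pi_+\ge2\Delta y\pi_+>\Delta/4$, and so $|\pi_--3/4|>\Delta/8$.

Thus no curve has $\operatorname{err}(1)<\Delta/8$ under both laws. The two probabilities of achieving this error sum to at most $5/4$, so one of them is at most $5/8$. ∎

### A.5 Proof of Theorem 3

Sufficiency is the probability integral transform, applied conditionally on $r(X)$ and $T>c$. For necessity, put $\Theta=1/r(X)$, which is bounded, and
$$T^*=H(T\wedge\tau)-I(T>\tau)\,\Theta\log V.$$
On $\{T>c\}=\{T^*>H(c)\}$ we have $-\log U_c=\{T^*-H(c)\}/\Theta$. Therefore
$$P(T^*-u\Theta>a)=e^{-u}P(T^*>a),\qquad a,u\ge0.\tag{10}$$
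For $a<H(\tau)$ this is the hypothesis, and for $a\ge H(\tau)$ it is the lack of memory of $-\log V$. Taking $a=0$ shows that $T^*/\Theta$ is exponential, so $T^*$ has all moments.

Let $\Phi$ be smooth and zero on a neighbourhood of $(-\infty,0]$, with all derivatives of polynomial growth. Integrating (10) against $\Phi'(a)$ gives $E\Phi(T^*-u\Theta)=e^{-u}E\Phi(T^*)$. Differentiating $k$ times at $u=0$ yields
$$E\{\Theta^k\Phi^{(k)}(T^*)\}=E\Phi(T^*),\qquad k\ge0.$$
Given a smooth $\varphi$ with compact support in $(0,\infty)$, choose such a $\Phi$ with $\Phi^{(k)}=\varphi$. Comparing the identities for $k$ and $k+1$ gives
$$E[\Theta^k\{\Theta\varphi'(T^*)-\varphi(T^*)\}]=0,\qquad k\ge0.$$
As $\Theta$ is bounded, polynomial approximation shows that $E\{\Theta\varphi'(T^*)-\varphi(T^*)\mid\Theta\}=0$ almost surely.

Apply this to a countable dense family of $\varphi$. The conditional law $\pi$ of $T^*$ given $\Theta$ then solves $\Theta\pi'+\pi=0$ on $(0,\infty)$ in the sense of distributions. Since $T^*>0$, this law is exponential with mean $\Theta$. Finally, $\{T>t\}=\{T^*>H(t)\}$ for $t\le\tau$, which gives the result. ∎

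### A.6 Proof of Theorem 4

For $0\le c<t\le m$ and $u\in\{1/n,\dots,1\}$, consider the following functions $\phi(Q,x,\omega)$:
$$\pm I(T>c)\{P(U_c\le u\mid x,\omega)-u\},\qquad I(T>c)\{F_c(t)-Q_c(t)\}\{I(T\le t)-Q_c(t)\},\qquad\frac{Q^0(\omega|x)}{Q(\omega|x)}-1.$$
Each is at least $-1$, has mean zero under $Q(\cdot|x)$, and is continuous in strictly positive $Q$. Pair each function with every rate $\eta=2^{-k}$, $1\le k\le\lceil\log_2n\rceil+1$. This gives $J$ tests with $\log J\lesssim\log(nm)$. All weights start at one.

Given positive weights summing to $J$, and given $x$, consider the map
$$Q(\omega)\longmapsto J^{-1}\sum_jW_j\,Q(\omega)\{1+\eta_j\phi_j(Q,x,\omega)\}.$$
Let $W_*$ be the weight of the test consisting of the third function and $\eta=1/2$. The map is continuous and sends the compact convex set of distributions satisfying $Q\ge W_*Q^0/(2J)$ into itself. By Brouwer's theorem it has a fixed point. The Kuratowski–Ryll-Nardzewski theorem allows this point to be chosen measurably in $x$ and the weights. At the fixed point,
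$$\sum_jW_j\eta_j\phi_j(Q,x,\omega)=0\quad\text{for every }\omega.\tag{11}$$

Let $Q^{(i)}$ be the fixed point for the weights obtained after $i-1$ patients. Then multiply $W_j$ by $1+z_{ij}$, where
$$z_{ij}=e_i\eta_j\phi_j(Q^{(i)},X_i,\omega_i),\qquad e_i=\gamma\delta_i/G(X_i,\omega_i)\in[0,1].$$
This uses only observed data. By (11), the weights always sum to $J$. Note also that $z_{ij}\ge-1/2$ and $E(e_i\mid X_i,\omega_i)=\gamma$.

Write $E_{i-1}$ for expectation given the first $i-1$ patients. For each $j$, the products
$$\prod_{i\le k}(1+z_{ij})^{-1}\exp\big[E_{i-1}\{z_{ij}/(1+z_{ij})\}\big]$$
form a non-negative supermartingale in $k$. Argue as in Lemma 2, using $W_j\le J$ and $e_i^2\le e_i$. With probability at least $1-\beta$, every test built from the first two kinds of function satisfies
$$E\phi\le\frac{2\log(J/\beta)}{n\gamma\eta}+2\eta E\phi^2.\tag{12}$$
Here the expectation is over a new patient and her assigned model.

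For the first kind of function, $E\phi^2\le s(c)$. Choose $\eta$ within a factor of two of $\frac12[\log(J/\beta)/\{n\gamma s(c)\}]^{1/2}$; if this number exceeds $1/2$, the claim is trivial. Then (12) gives the coverage bound on the grid of levels. Monotonicity in $u$ extends it to all levels at a cost of $1/n$.

For the second kind, abbreviate $y=I(T\le t)$, $F=F_c(t)$ and $q=Q_c(t)$. On $\{T>c\}$,
$$(y-q)^2-(y-F)^2=2\phi-(F-q)^2\le2\phi-\phi^2.$$
Taking $\eta=1/4$ in (12) gives $E(2\phi-\phi^2)\le16\log(J/\beta)/(n\gamma)$. Dividing by $s(c)$ proves the Brier score bound.

For the test with weight $W_*$, concavity of the logarithm gives
$$\frac12\sum_{i=1}^ne_i\log\frac{Q^0(\omega_i|X_i)}{Q^{(i)}(\omega_i|X_i)}\le\log W_*\le\log J.$$
The summands are bounded above, because $W_*\ge2^{-n}$ throughout. Taking expectations proves the last assertion. ∎

## References

Allen, S., Koh, J., Segers, J. and Ziegel, J. (2025). Tail calibration of probabilistic forecasts. arXiv:2407.03167.

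Candès, E., Lei, L. and Ren, Z. (2023). Conformalized survival analysis. *Journal of the Royal Statistical Society, Series B* 85, 24–45.

Carvisiglia, L., Ranciati, S. and Signorelli, M. (2026). Dynamic prediction intervals for survival times. arXiv:2609.10409.

Chernov, A., Kalnishkan, Y., Zhdanov, F. and Vovk, V. (2010). Supermartingales in prediction with expert advice. *Theoretical Computer Science* 411, 2647–2669.

Farina, R., Tchetgen Tchetgen, E. J. and Kuchibhotla, A. K. (2025). Doubly robust and efficient calibration of prediction sets for censored time-to-event outcomes. arXiv:2501.04615.

Foster, D. P. and Hart, S. (2023). "Calibeating": beating forecasters at their own game. *Theoretical Economics* 18, 1441–1474.

Hanley, J. A. and Miettinen, O. S. (2009). Fitting smooth-in-time prognostic risk functions via logistic regression. *International Journal of Biostatistics* 5(1).

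Holmes, C. and Marandon, A. (2024). Two-sided conformalized survival analysis. arXiv:2410.24136.

Jewell, N. P. and Nielsen, J. P. (1993). A framework for consistent prediction rules based on markers. *Biometrika* 80, 153–164.

Lee, D., Noarov, G., Pai, M. and Roth, A. (2022). Online minimax multiobjective optimization: multicalibeating and other applications. *Advances in Neural Information Processing Systems* 35.

Levin, L. A. (1976). Uniform tests of randomness. *Soviet Mathematics Doklady* 17, 337–340.

Noarov, G. and Roth, A. (2026). Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.

Putter, H. and van Houwelingen, H. C. (2022). Landmarking 2.0: bridging the gap between joint models and landmarking. *Statistics in Medicine* 41, 1901–1917.

Qi, S., Yu, Y. and Greiner, R. (2024). Conformalized survival distributions: a generic post-process to increase calibration. *International Conference on Machine Learning*.

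Qin, J., Piao, J., Ning, J. and Shen, Y. (2025). Conformal predictive intervals in survival analysis: a re-sampling approach. *Biometrics* 81. Numerical values are quoted from arXiv:2408.06539.

Sesia, M. and Svetnik, V. (2025). Doubly robust conformalized survival analysis with right-censored data. arXiv:2412.09729.

van Houwelingen, H. C. (2007). Dynamic prediction by landmarking in event history analysis. *Scandinavian Journal of Statistics* 34, 70–85.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *International Workshop on Artificial Intelligence and Statistics*.

Wang, Y., Levis, A. W., Yang, S. and Han, L. (2026). History-aware conformal prediction sets for censored time-to-event outcomes. arXiv:2605.06581.
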